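\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\IEEEoverridecommandlockouts
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amsthm,amssymb}
\usepackage[noadjust]{cite}
\usepackage{algorithm}

\newtheorem{define}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assume}{Assumption}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\sign}{sign}
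\DeclareMathOperator{\Kr}{Kr}

\title{\LARGE \bf Resilient Finite-Time Consensus in Any Dimension:\\ How Robustness and Memory Reduce the Settling Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Usevitch and Panagou showed that scalar agents with speed bound $\alpha$ on a $(2F+1)$-robust digraph agree by time $\Delta/\alpha$ despite an $F$-local set of Byzantine agents, where $\Delta$ is the initial diameter of the normal states. We extend this theorem to states in $\R^d$ that must stay in the convex hull of the normal initial states. On every $r$-robust digraph with $n$ agents and $r>(d+1)F$, a memoryless protocol reaches exact consensus in finite time. In the limit of a vanishing boundary layer, its settling time is at most $16n\Delta/(k\alpha)$, where $k=\lceil r/(d+1)\rceil-F$. For fixed $d\ge2$ and $r\ge2(d+1)F$ this is $O(n\Delta/(r\alpha))$, which is the optimal order among memoryless protocols that use neither identities nor a coordinate frame. With memory and a common clock, agents that still transmit only their states agree by time $\Delta/\alpha+\delta$ for any chosen $\delta>0$, even against non-measurable signals. For $F\ge1$, no safe protocol can guarantee less than $\Delta/\alpha$. Finally, the threshold $r>(d+1)F$ cannot be lowered for memoryless protocols whose inputs point into the convex hull of the normal states.
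\end{abstract}

\section{Introduction}

In resilient consensus, the normal agents of a network must agree on a value although some of their neighbors send arbitrary data. For scalar states the usual remedy is to discard extreme values. The graphs on which this gives asymptotic agreement are well understood \cite{leblanc2013resilient,vaidya2012,leblanc2013continuous}. Usevitch and Panagou \cite{usevitch2020} combined this filter with a sign controller in continuous time. Their main theorem gives exact agreement on $(2F+1)$-robust digraphs against $F$-local adversaries with measurable signals. The settling time is at most $\Delta/\alpha$, where $\Delta$ is the initial spread and $\alpha$ bounds the inputs.

For vector states the natural safety requirement is to stay in the convex hull of the normal initial states. Running a scalar protocol in each coordinate does not meet it. Mendes and Herlihy \cite{mendes2013} and Vaidya and Garg \cite{vaidyagarg2013} solved this problem by message passing on complete graphs, using intersections of convex hulls. Iterative versions for incomplete graphs appear in \cite{vaidya2014,yan2020,abbas2022}. In particular, Yan et al.\ \cite{yan2020} obtain exponential convergence on $((d+1)F+1)$-robust graphs. These iterative results are in discrete time and give approximate or asymptotic agreement. We know of no earlier bound on the time that speed-limited agents need to agree exactly under this safety requirement on robust digraphs.

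Without adversaries, such bounds have been studied for robot gathering. If every vertex of the convex hull moves into the hull at unit speed, then $n$ robots gather in time $O(n\Delta)$ in the plane \cite{li2017}. Braun et al.\ \cite{braun2020} obtained $O(n^{3/2}\Delta)$ in three dimensions by averaging the perimeters of planar projections. These arguments track only the hull, and their bounds do not improve when the agents have more neighbors.

Our main observation is that a filter which discards more values than there are adversaries controls more than the hull. In every direction, each of the $k$ largest projections of the normal states is nonincreasing, where $k-1$ is the surplus of the filter. The average over directions of the sum of these projections is a Lyapunov function whose size grows like $k$ and whose rate of decrease grows like $k^2$. The contributions are as follows:
\begin{itemize}
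\item We give a memoryless protocol that achieves safe finite-time consensus in $\R^d$ on $r$-robust digraphs with $r>(d+1)F$. With a vanishing boundary layer, its settling time is at most $16n\Delta/(k\alpha)$, where $k=\lceil r/(d+1)\rceil-F$. For $d=1$ we recover the bound $\Delta/\alpha$ of \cite{usevitch2020} under a weaker graph condition. We also prove that closed-loop trajectories exist for all measurable adversarial signals.
\item We give a protocol with memory and a common clock that settles by time $\Delta/\alpha+\delta$ on the same digraphs, for any $\delta>0$. It needs no knowledge of $n$ or $\Delta$, and no measurability assumption.
\item We prove three lower bounds. The time $\Delta/\alpha$ is necessary when $F\ge1$. For $d\ge2$, a factor of order $n/r$ is necessary for memoryless protocols without identities or a coordinate frame. The threshold $r>(d+1)F$ is sharp for memoryless protocols with inward-pointing inputs.
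\end{itemize}

Section \ref{sec:notation} states the problem and the tools we use. Section \ref{sec:main} contains the convergence results, Section \ref{sec:examples} the lower bounds, and Section \ref{sec:conclusion} the remaining questions. All proofs are in the Appendix.

\section{Notation and Problem Formulation}
\label{sec:notation}

We write $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ for the Euclidean norm and inner product, $B(\xi,\eta)$ for an open ball, and $a_+=\max\{a,0\}$. The convex hull, closed convex hull and conic hull are $\co$, $\overline{\co}$ and $\cone$. Throughout, $G$ is a standard Gaussian vector in $\R^d$. It is used only in the analysis.

A digraph $\D=(\V,\mathcal{E})$ has $n$ vertices and no self-loops. The set of in-neighbors of $i$ is $\V_i$, and we say that $i$ \emph{hears} these agents.

\begin{define}[\cite{leblanc2013resilient}]
A nonempty set $S\subseteq\V$ is \emph{$r$-reachable} if $|\V_i\setminus S|\ge r$ for some $i\in S$. A digraph is \emph{$r$-robust} if, of any two disjoint nonempty vertex sets, at least one is $r$-reachable.
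\end{define}

\subsection{Problem Formulation}

The agents are partitioned into a normal set $\N$, of size $N\ge2$, and a misbehaving set $\A$. The set $\A$ is \emph{$F$-local} if $|\V_i\cap\A|\le F$ for all $i\in\N$. Each normal agent obeys
\begin{equation}
\dot x_i(t)=u_i(t),\qquad x_i(t)\in\R^d,\quad \|u_i(t)\|\le\alpha .
\end{equation}
Agent $i$ receives a signal $y^i_j(t)\in\R^d$ from each $j\in\V_i$. If $j\in\N$, then $y_j^i=x_j$. If $j\in\A$, then $y_j^i$ is arbitrary and may differ between receivers. For $x=(x_i)_{i\in\N}$ let
\[
K(x)=\co\{x_i:i\in\N\},\quad V(x)=\max_{i,j\in\N}\|x_i-x_j\|,
\]
and put $\Delta=V(x(0))$.

\begin{define}
A trajectory achieves \emph{Finite-Time Resilient Consensus} (FTRC) if
\begin{itemize}
\item[(i)] $x_i(t)\in K(x(0))$ for all $i\in\N$ and $t\ge0$, and
\item[(ii)] there is $T<\infty$ with $V(x(t))=0$ for all $t\ge T$.
\end{itemize}
Condition (i) is called \emph{safety}. The least $T$ in (ii) is the \emph{settling time}.
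\end{define}

For $d=1$ these are the requirements of \cite{usevitch2020}.

\begin{problem}
Find protocols and graph conditions that guarantee FTRC in $\R^d$, and determine the worst-case settling time.
\end{problem}

Our memoryless protocol is Algorithm \ref{alg:static}. Its parameters are an integer filter size $f\ge0$, a weight $\beta\in(0,1]$ and a boundary-layer width $\eps\ge0$. It uses the function
\begin{equation}
\phi_\eps(z)=\frac{\alpha z}{\max\{\|z\|,\sqrt{\eps\|z\|}\}},\qquad \phi_\eps(0)=0,
\end{equation}
which is continuous for $\eps>0$. For $\eps=0$ it is $\alpha z/\|z\|$.

\begin{algorithm}
\caption{\textsc{Memoryless Vector FTRC Protocol}}
\label{alg:static}
At each time, agent $i$ does the following with its data $\xi_i=(x_i,(y_j^i)_{j\in\V_i})$.
\begin{enumerate}
\item It forms the compact convex set
\[
\Gamma_i=\bigcap_{R\subseteq\V_i,\ |R|\le f}\co\bigl(\{x_i\}\cup\{y^i_j:j\in\V_i\setminus R\}\bigr).
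\]
\item It selects a target $p_i=\beta q+(1-\beta)w$, where $q$ is a point of $\Gamma_i$ farthest from $x_i$ and $w\in\Gamma_i$. The selection may be any fixed function of $\xi_i$.
\item It applies $u_i(\xi_i)=\phi_\eps(p_i-x_i)$.
\end{enumerate}
\end{algorithm}

\begin{remark}
\label{rem:targets}
The set $\Gamma_i$ is the safe area of \cite{mendes2013,vaidyagarg2013,yan2020}, except that the agent's own state is never discarded. One admissible target is $q$ itself. Another is the centroid $c$ of $\Gamma_i$ within its affine hull, with $\beta=1/(d+1)$, because $c-(q-c)/d\in\Gamma_i$ by the Minkowski--Radon inequality \cite{bonnesen}. Farthest points and centroids were used for consensus without adversaries in \cite{fugger2018,charron2016}.

For $d=1$, the set $\Gamma_i$ is the interval spanned by the values retained in \cite{usevitch2020}, and their mean is admissible with $\beta=1/n$. The protocol of \cite{usevitch2020} with output function $g(x)=x$ is therefore a case of Algorithm \ref{alg:static} with $f=F$ and $\eps=0$. We do not consider other output functions.
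\end{remark}

\begin{assume}
\label{as:main}
The set $\A$ is $F$-local and $f\ge F$. With
\begin{equation}
k=f-F+1,
\end{equation}
the subgraph $\D_\N$ induced by $\N$ is $(df+k)$-robust.
\end{assume}

The last condition holds whenever $\D$ is $((d+1)f+1)$-robust. Indeed, deleting $\A$ removes at most $F$ in-neighbors of each normal agent, and $(d+1)f+1-F=df+k$. Applying the condition to two singletons shows that $N>k$.

\subsection{Justification for the Solution Concept}

Sign controllers need not have Carath\'eodory solutions, that is, absolutely continuous solutions of the differential equation itself. Take the protocol of \cite{usevitch2020} with $F=0$, $g(x)=x$, edges $1\to2$, $1\to3$, $2\to3$, and $x(0)=(1,-1,0)$. For small $t$, the quantity $s=x_1+x_2-2x_3$ would satisfy $\dot s=\alpha-2\alpha\sign(s)$ with $s(0)=0$. Then $s\dot s\le0$ forces $s\equiv0$, which gives the contradiction $\dot s=\alpha$. The existence result in \cite{usevitch2020} concerns a larger inclusion that retains only the bound on the inputs.

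On the other hand, convexifying a sign controller can create solutions that drift along the consensus set \cite{wei2017}, and these violate safety. We therefore use a boundary layer, as in sliding-mode theory \cite{utkin1992}. The Krasovskii regularization of a bounded function $u$ is
\[
\Kr[u](\xi)=\bigcap_{\eta>0}\overline{\co}\;u(B(\xi,\eta)).
\]
It is upper semicontinuous, with nonempty compact convex values.

\begin{define}
For $\eps>0$, a \emph{trajectory} of Algorithm \ref{alg:static} is a Krasovskii solution: a locally absolutely continuous $x$ on $[0,\infty)$ with $\dot x_i(t)\in\Kr[u_i](\xi_i(t))$ for all $i\in\N$ and almost all $t$. For $\eps=0$, a trajectory is either a Carath\'eodory solution or a locally uniform limit of trajectories with widths $\eps_l\downarrow0$.
\end{define}

Our upper bounds hold for every trajectory, so uniqueness is not needed.

\subsection{Review of Known Results}

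\begin{proposition}[\cite{cortes2008,filippov1988,aubin1984}]
\label{prop:incl}
Let $\Fc$ be a uniformly bounded set-valued map with nonempty compact convex values in $\R^m$.
\begin{itemize}
\item[(a)] If $\Fc(t,x)$ is measurable in $t\ge0$ and upper semicontinuous in $x\in\R^m$, then $\dot x\in\Fc(t,x)$ has a solution on $[0,\infty)$ from every initial state.
\item[(b)] If $\Fc(x)$ is upper semicontinuous on a closed subset of $\R^m$, then every locally uniform limit of solutions of $\dot x\in\Fc(x)$ is a solution.
\end{itemize}
\end{proposition}

\begin{proposition}[Helly's theorem \cite{danzer1963}]
\label{prop:helly}
Finitely many convex sets in an $m$-dimensional affine space have a common point if every subfamily of at most $m+1$ sets does.
\end{proposition}

\begin{proposition}[{\cite[Thm.~5.6]{boucheron2013}}]
\label{prop:conc}
If $h:\R^d\to\R$ is $L$-Lipschitz with $L>0$, then $\Pb(h(G)\le\Ex h(G)-aL)\le e^{-a^2/2}$ for all $a\ge0$.
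\end{proposition}

We also use the standard fact that two Lipschitz functions of time have equal derivatives at almost every time at which they are equal.

\section{Main Results}
\label{sec:main}

Assumption \ref{as:main} is in force in this section. For $\theta\in\R^d$, let $h_j(x,\theta)$ be the $j$th largest of the numbers $\ip{\theta}{x_i}$, $i\in\N$, counted with multiplicity. Let $C_i(x)$ be the set of all $p\in\R^d$ such that
\begin{equation}
\label{eq:C}
\ip{\theta}{p}\le\max\{\ip{\theta}{x_i},h_k(x,\theta)\}\quad\text{for all }\theta\in\R^d.
\end{equation}
Define also the continuous nonnegative function
\begin{equation}
\label{eq:rho}
\rho_i(x)=\max_{\|\theta\|\le1}\ \max_{\substack{J\subseteq\V_i\cap\N\\|J|=df+1}}\ \min_{j\in J}\ \ip{\theta}{x_i-x_j},
\end{equation}
with $\rho_i\equiv0$ if no such $J$ exists. The first lemma bounds $\Gamma_i$ in terms of the normal states alone.

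\begin{lemma}
\label{lem:safe}
For every $i\in\N$ and all adversarial messages, $\Gamma_i\subseteq C_i(x)\subseteq K(x)$. Moreover, $\Gamma_i$ contains a point at distance at least $\rho_i(x)$ from $x_i$.
\end{lemma}
\begin{proof}
See Appendix \ref{pf:safe}.
\end{proof}

It follows that $p_i-x_i$ belongs to
\begin{align*}
P_i(x)=\{\beta q+(1-\beta)w-x_i:\ &q,w\in C_i(x),\\
&\|q-x_i\|\ge\rho_i(x)\}.
\end{align*}
Let $\bar\phi_\eps(z)=\{\phi_\eps(z)\}$ for $(\eps,z)\ne(0,0)$, and let $\bar\phi_0(0)$ be the closed ball of radius $\alpha$ about the origin. Put
\begin{equation}
U_i^\eps(x)=\co\bigcup_{z\in P_i(x)}\bar\phi_\eps(z).
\end{equation}

\begin{define}
An \emph{$\eps$-motion} is a locally absolutely continuous $x$ on $[0,\infty)$ such that
\begin{itemize}
\item[(M1)] $\dot x_i\in U_i^\eps(x)$ almost everywhere, for all $i\in\N$;
\item[(M2)] $h_j(x(t),\theta)$ is nonincreasing in $t$ for all $\theta$ and all $j\le k$.
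\end{itemize}
\end{define}

By (M2) with $j=1$, the hulls $K(x(t))$ are nested. Hence every motion is safe, and $V$ is nonincreasing along it. The next lemma reduces the study of trajectories to that of motions, in which the adversarial signals no longer appear.

\begin{lemma}
\label{lem:motion}
Let $\eps\ge0$.
\begin{itemize}
\item[(a)] If the adversarial signals are Lebesgue measurable, then Algorithm \ref{alg:static} has a trajectory from every initial state.
\item[(b)] A locally uniform limit of $\eps_l$-motions with $\eps_l\to\eps$ is an $\eps$-motion.
\item[(c)] For arbitrary adversarial signals, every trajectory of Algorithm \ref{alg:static} is an $\eps$-motion.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix \ref{pf:motion}.
\end{proof}

We next identify agents that are forced to move. A \emph{cluster} is a maximal set of normal agents with the same state. An agent is \emph{active} if its cluster is $(df+k)$-reachable in $\D_\N$. By robustness, the inactive agents form at most one cluster. A time is \emph{regular} for a motion if all $\dot x_i$ exist, satisfy the inclusion in (M1), and agree within each cluster. Almost every time is regular.

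A vector $\theta$ is \emph{generic} for $x$ if $\ip{\theta}{x_i-x_j}\ne0$ whenever $x_i\ne x_j$. The generic vectors form an open set of full measure, on which the order of the projections is locally constant. Hence
\[
\Theta_i(x)=\{\theta\text{ generic}:\ip{\theta}{x_i}\ge h_k(x,\theta)\}
\]
is open. Let $E_i(x)$ be the set of unit vectors $\nu$ with $\ip{\theta}{\nu}\le0$ for all $\theta\in\Theta_i(x)$.

\begin{lemma}
\label{lem:active}
At a regular time of an $\eps$-motion, let $i$ be active with $\Theta_i(x)\neq\emptyset$. Then $\dot x_i$ is a convex combination of vectors $a\nu$ with $\nu\in E_i(x)$ and $0<a\le\alpha$. If $\eps=0$, then $a=\alpha$ in every term.
\end{lemma}
\begin{proof}
See Appendix \ref{pf:active}.
\end{proof}

Our Lyapunov function is
\begin{equation}
\Phi(x)=\Ex\sum_{j=1}^k h_j(x,G).
\end{equation}
It is Lipschitz and invariant under translations, and $\Phi(x)\le kV(x)\Ex\|G\|$. It is nonnegative because the mean of the $k$ largest projections is at least the mean of all of them. For $k=1$ it is proportional to the mean width of $K(x)$, as are the progress measures of \cite{li2017,braun2020}. Weighted sums of sorted scalar states were used as Lyapunov functions in \cite{hendrickx2013}.

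\begin{theorem}
\label{thm:rate}
Consider an $\eps$-motion with $\Delta>0$. At every regular time with $V(x)>0$ we have $\frac{d}{dt}\Phi(x)<0$. If $\eps=0$, then at every regular time with at least $k$ active agents, $\omega=\Phi(x)/(k\Delta)$ satisfies
\begin{equation}
\label{eq:rate}
\dot\omega\le-\sqrt{\frac{\pi}{32}}\,\frac{k\alpha}{N\Delta}\,\max\Bigl\{1,\ e^{(\omega-1)_+^2/4-2}\Bigr\}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{pf:rate}.
\end{proof}

In high dimension $\omega(0)$ can be large. The exponential term in \eqref{eq:rate} compensates for this and gives an absolute constant in our main theorem.

\begin{theorem}
\label{thm:main}
Under Assumption \ref{as:main}, every trajectory of Algorithm \ref{alg:static} achieves FTRC, for every $\eps\ge0$. Put
\[
\kappa=1\ \text{ if }d=1,\qquad \kappa=\frac{16N}{f-F+1}\ \text{ if }d\ge2 .
\]
\begin{itemize}
\item[(a)] If $\eps=0$, then $T\le\kappa\Delta/\alpha$.
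\item[(b)] For each $\eta\in(0,1)$ there is a constant $c_\eta$, independent of $\eps$, the initial state and the adversarial signals, such that for all $\eps>0$
\[
T\le\frac{\kappa\Delta}{(1-\eta)\alpha}+c_\eta\eps .
\]
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix \ref{pf:main}.
\end{proof}

For $d=1$ and $f=F$, the theorem needs only that $\D_\N$ be $(F+1)$-robust. This is the condition that \cite{leblanc2013resilient} gives for asymptotic Byzantine consensus in discrete time. In general, choosing the largest filter that the digraph supports gives the following.

\begin{corollary}
\label{cor:r}
Let $\D$ be $r$-robust with $r>(d+1)F$, and let $\A$ be $F$-local. With $f=\lceil r/(d+1)\rceil-1$ and $\eps=0$, every trajectory of Algorithm \ref{alg:static} achieves FTRC with
\[
T\le\frac{16\,n}{\lceil r/(d+1)\rceil-F}\cdot\frac{\Delta}{\alpha}.
\]
If also $r\ge2(d+1)F$, then $T\le32(d+1)\,n\Delta/(r\alpha)$.
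\end{corollary}
\begin{proof}
See Appendix \ref{pf:cor}.
\end{proof}

Memory removes the dependence on $n$ altogether. Fix $\delta>0$ and put $\lambda(t)=1-t/\delta$. For a continuous signal $y$ and $0\le t<\delta$, define
\begin{equation}
(\Hc y)(t)=\frac{y(t)}{\lambda(t)}-\frac1\delta\int_0^t\frac{y(s)}{\lambda(s)^2}\,ds .
\end{equation}
Algorithm \ref{alg:dynamic} runs Algorithm \ref{alg:static} on the filtered signals, which compresses an infinite time axis into $[0,\delta)$. Such time scalings come from prescribed-time control \cite{song2017}. Here the scaling acts only on the filtered signals, so the inputs remain bounded by $\alpha$.

\begin{algorithm}
\caption{\textsc{Vector FTRC Protocol with Memory}}
\label{alg:dynamic}
Fix $\eps>0$ and $\delta>0$. Agent $i$ does the following.
\begin{enumerate}
\item For $t<\delta$ it computes $z_i=\Hc x_i$. For $j\in\V_i$ it sets $\hat z^i_j(t)=(\Hc y^i_j)(t)$ if $y^i_j$ is $\alpha$-Lipschitz on $[0,t]$, and $\hat z_j^i(t)=x_i(0)$ otherwise.
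\item For $t<\delta$ it applies the input that Algorithm \ref{alg:static} returns on the data $(z_i,(\hat z_j^i)_{j\in\V_i})$.
\item For $t\ge\delta$ it applies $u_i=\phi_0(z_i^*-x_i)$, where $z_i^*=\lim_{t\uparrow\delta}z_i(t)$.
\end{enumerate}
\end{algorithm}

Trajectories of Algorithm \ref{alg:dynamic} are defined by the Krasovskii regularizations of the functions in steps 2 and 3.

\begin{theorem}
\label{thm:memory}
Let Assumption \ref{as:main} hold; for instance, let $f=F$, let $\A$ be $F$-local, and let $\D$ be $((d+1)F+1)$-robust. For every initial state and all adversarial signals, measurable or not, Algorithm \ref{alg:dynamic} is well defined and has a trajectory. Every trajectory achieves FTRC with
\[
T\le\Delta/\alpha+\delta .
\]
\end{theorem}
\begin{proof}
See Appendix \ref{pf:memory}.
\end{proof}

The gain $1/\lambda$ is unbounded, so Theorem \ref{thm:memory} relies on a common clock and on noise-free signals between normal agents.

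\section{Extremal Examples}
\label{sec:examples}

Three examples show how far these results can be improved. A general protocol may use memory, a clock and knowledge of $\D$. We assume only that its trajectories have speed at most $\alpha$ and are specified agent by agent, through a condition on the agent's own state and received signals. Carath\'eodory and Krasovskii solutions are both of this kind.

A protocol is \emph{memoryless} if $u_i$ is a function of the current data $\xi_i$. We consider two classes of memoryless protocols.
\begin{itemize}
\item A protocol is \emph{symmetric} if $u_i=\psi(Y_i)$, where $Y_i$ is the multiset $\{y^i_j-x_i:j\in\V_i\}$, the function $\psi$ is common to all agents, and $\psi(QY)=Q\psi(Y)$ for all orthogonal $Q$.
\item A protocol is \emph{inward} if $u_i\in\cone\{x_j-x_i:j\in\N\}$ for every set $\A$ of at most $F$ agents, every $i\in\N$, every state and all adversarial messages. This is necessary for safety under sample-and-hold implementation with any positive sampling period.
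\end{itemize}
Algorithm \ref{alg:static} with $f\ge F$ is inward. With the centroid target of Remark \ref{rem:targets} it is also symmetric.

\begin{theorem}
\label{thm:lower}
Let $\Delta>0$.
\begin{itemize}
\item[(a)] Suppose a protocol is safe against every single misbehaving agent. Then there is an initial state of diameter $\Delta$ from which, with $\A=\emptyset$, no trajectory reaches consensus before time $\Delta/\alpha$.
\item[(b)] Let $d\ge2$, $r\ge1$ and $n\ge4r-2$. There are an $r$-robust digraph on $n$ vertices and an initial state of diameter $\Delta$ such that, with $\A=\emptyset$, every symmetric protocol has a Krasovskii solution that does not reach consensus before time $n\Delta/(8\pi r\alpha)$.
\item[(c)] Let $d,F\ge1$. There are a $(d+1)F$-robust digraph, a set $\A$ of size $F$, constant adversarial signals and a state with $V(x)>0$ at which every inward protocol gives $u_i=0$ for all $i\in\N$.
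\end{itemize}
\end{theorem}
\begin{proof}
See Appendix \ref{pf:lower}.
\end{proof}

By part (a), Theorem \ref{thm:memory} is optimal up to $\delta$ when $F\ge1$. By part (b), the second bound of Corollary \ref{cor:r} is optimal among symmetric protocols up to a factor $O(d)$. The example is a thickened form of classical cyclic pursuit on a regular polygon; compare the $\Omega(n\Delta)$ bound in \cite{li2017}. Part (c) applies the indistinguishability argument of Vaidya \cite{vaidya2014} to a digraph built to be $(d+1)F$-robust.

\section{Conclusion}
\label{sec:conclusion}

We extended the finite-time theorem of \cite{usevitch2020} to vector states with convex-hull safety. With memory and a common clock, the scalar settling time $\Delta/\alpha$ can be approached in every dimension on $((d+1)F+1)$-robust digraphs. For symmetric memoryless protocols in a fixed dimension $d\ge2$, the optimal order is $n\Delta/(r\alpha)$ when $r\ge2(d+1)F$.

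Several questions remain. In that range our memoryless bounds differ by a factor $O(d)$, and at $r=(d+1)F+1$ they differ by a factor $O(r)$. The constant $c_\eta$ comes from a compactness argument and is not explicit. We also make no claim that the robustness threshold is sharp for protocols with memory.

\section{APPENDIX}

\subsection{Proof of Lemma \ref{lem:safe}}
\label{pf:safe}

Fix $\theta$. Let $R$ consist of the misbehaving in-neighbors of $i$ and the normal in-neighbors $j$ with $\ip{\theta}{x_j}>h_k(x,\theta)$. Then $|R|\le F+k-1=f$. The inequality in \eqref{eq:C} holds at $x_i$ and at every $y^i_j$ with $j\in\V_i\setminus R$, so it holds on $\Gamma_i$. Thus $\Gamma_i\subseteq C_i(x)$. The right side of \eqref{eq:C} is at most $h_1(x,\theta)$, the support function of $K(x)$. Thus $C_i(x)\subseteq K(x)$.

Since $x_i\in\Gamma_i$, we may assume for the last claim that $\rho=\rho_i(x)>0$. Take $\theta$ and $J$ attaining \eqref{eq:rho}. For $j\in J$ the point
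\[
x_j'=x_i+\frac{\rho}{\ip{\theta}{x_i-x_j}}(x_j-x_i)
\]
lies on the segment $[x_i,x_j]$ and in the hyperplane $\{p:\ip{\theta}{x_i-p}=\rho\}$. Consider the sets $\co\{x'_j:j\in J\setminus R\}$ with $|R|\le f$. Any $d$ of them share a point $x_j'$, because $|J|=df+1$. By Proposition \ref{prop:helly} in the hyperplane, all of them share a point $p$. Then $p\in\Gamma_i$, and $\|p-x_i\|\ge\rho$ because $\|\theta\|\le1$.

\subsection{Proof of Lemma \ref{lem:motion}}
\label{pf:motion}

(a) Let $\eps>0$. The data $\xi_i$ depend continuously on $x$ and measurably on $t$. Since $\Kr[u_i]$ is upper semicontinuous, the product of the sets $\Kr[u_i](\xi_i)$ satisfies the hypotheses of Proposition \ref{prop:incl}(a). For $\eps=0$, take trajectories with $\eps_l\downarrow0$ from the given initial state. Their components are $\alpha$-Lipschitz, so a subsequence converges locally uniformly by the Arzel\`a--Ascoli theorem.

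(b) The functions $h_k$ and $\rho_i$ are continuous, and $C_i(x)\subseteq K(x)$. Hence $P_i$ is locally bounded and has a closed graph. Its values are nonempty by Lemma \ref{lem:safe}. The function $(\eps,z)\mapsto\phi_\eps(z)$ is continuous except at $(0,0)$, so $(\eps,z)\mapsto\bar\phi_\eps(z)$ has a closed graph. By compactness and Carath\'eodory's theorem on convex hulls, so does $(\eps,x)\mapsto U^\eps_i(x)$. This map is uniformly bounded, and hence upper semicontinuous. Proposition \ref{prop:incl}(b), with $\eps$ as an additional constant state, shows that (M1) passes to the limit. So does (M2), by continuity of $h_j$.

(c) Let $\eps>0$. Data $\xi_i'$ close to $\xi_i$ are the data of agent $i$ at some normal state $x'$ close to $x$, for suitable adversarial messages. Lemma \ref{lem:safe} gives $u_i(\xi_i')\in U_i^\eps(x')$. Since $U_i^\eps$ is upper semicontinuous with compact convex values, $\Kr[u_i](\xi_i)\subseteq U_i^\eps(x)$. This proves (M1), and it also gives
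\begin{equation}
\label{eq:cone}
\dot x_i\in\cone P_i(x)\quad\text{almost everywhere.}
\end{equation}
For a Carath\'eodory solution with $\eps=0$, both (M1) and \eqref{eq:cone} follow directly from Lemma \ref{lem:safe}.

In either case fix $\theta$ and $j\le k$. The function $h_j(x(t),\theta)$ is Lipschitz. At almost every $t$ its derivative is $\ip{\theta}{\dot x_i}$ for an agent $i$ with $\ip{\theta}{x_i}=h_j(x,\theta)\ge h_k(x,\theta)$. For this agent, \eqref{eq:C} gives $\ip{\theta}{z}\le0$ for all $z\in P_i(x)$. By \eqref{eq:cone} the derivative is nonpositive, which proves (M2). The remaining trajectories with $\eps=0$ are limits, and part (b) covers them.

\subsection{Proof of Lemma \ref{lem:active}}
\label{pf:active}

The velocity $\dot x_i$ and the sets $\Theta_i(x)$ and $E_i(x)$ are the same throughout a cluster. We may therefore assume that $i$ itself has at least $df+k$ normal in-neighbors outside its cluster. Take $\theta\in\Theta_i(x)$. At most $k-1$ of these neighbors have a larger projection on $\theta$ than $x_i$, and none has an equal one. Hence at least $df+1$ have a smaller projection, and $\rho_i(x)>0$.

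Let $z=\beta(q-x_i)+(1-\beta)(w-x_i)$ be an element of $P_i(x)$, so that $q\ne x_i$. By \eqref{eq:C}, both $\ip{\theta}{q-x_i}$ and $\ip{\theta}{w-x_i}$ are nonpositive for all $\theta\in\Theta_i(x)$. The first is strictly negative, because a nonzero linear function has no maximum on an open set. Hence $z\neq0$ and $z/\|z\|\in E_i(x)$. The set $\bar\phi_\eps(z)$ therefore consists of one vector $az/\|z\|$ with $0<a\le\alpha$, and $a=\alpha$ if $\eps=0$. The claim follows from (M1).

\subsection{Proof of Theorem \ref{thm:rate}}
\label{pf:rate}

The proof rests on the following Gaussian estimate.

\begin{lemma}
\label{lem:gauss}
Let $h:\R^d\to\R$ be $\Delta$-Lipschitz with $\Delta>0$ and $\Ex h(G)=b\Delta$. Let $\nu$ be a unit vector, and let $A$ be a Borel set on which $h(\theta)\le0$ and $\ip{\theta}{\nu}\le0$. Then
\[
\Ex\bigl[-\ip{G}{\nu}\ind_A(G)\bigr]\ge\sqrt{\pi/2}\;e^{(b-1)_+^2/4}\,\Pb(G\in A)^2 .
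\]
\end{lemma}

\begin{proof}
Write $G=G'-S\nu$, where $S$ is a standard normal variable and $G'$ is an independent standard Gaussian vector in $\nu^\perp$. For $s\ge0$,
\[
\Ex h(G'-s\nu)\ge b\Delta-\Delta\,\Ex|S-s|\ge(b-1-s)\Delta .
\]
Proposition \ref{prop:conc} in $\nu^\perp$ then gives $\Pb(G'-s\nu\in A)\le e^{-(b-1-s)_+^2/2}$. Put
\[
\chi(s)=(2\pi)^{-1/2}e^{-s^2/2}\,\Pb(G'-s\nu\in A).
\]
This function vanishes for $s<0$ and has integral $\mu=\Pb(G\in A)$. Since $s^2+(a-s)_+^2\ge a_+^2/2$ for all real $a$, it is bounded by $M=(2\pi)^{-1/2}e^{-(b-1)_+^2/4}$. The expectation in the lemma equals
\[
\int_0^\infty\!\!\int_\tau^\infty\chi(s)\,ds\,d\tau\ge\int_0^{\mu/M}(\mu-M\tau)\,d\tau=\frac{\mu^2}{2M},
\]
as claimed.
\end{proof}

Fix a regular time. For generic $\theta$, rank the normal agents by decreasing projection on $\theta$, breaking ties within a cluster by index. For $j\le k$, let $A_{ij}$ be the open set of generic $\theta$ for which $i$ has rank at most $j$. Then $A_{ij}\subseteq A_{ik}\subseteq\Theta_i(x)$.

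\emph{Step 1: the derivative of $\Phi$.} For generic $\theta$, distinct clusters remain strictly ordered at nearby times, and the agents of a cluster have equal velocities. Hence $\frac{d}{dt}h_l(x,\theta)$ exists and equals $\ip{\theta}{\dot x_i}$, where $i$ has rank $l$. By (M2), it follows that $\ip{\theta}{\dot x_i}\le0$ on $A_{ik}$ for every $i\in\N$. The difference quotients of $h_l$ are bounded by $\alpha\|\theta\|$. Dominated convergence therefore gives, for every $j\le k$,
\begin{align}
-\frac{d}{dt}\Phi&=\sum_{i\in\N}\Ex\bigl[-\ip{G}{\dot x_i}\ind_{A_{ik}}(G)\bigr]\nonumber\\
&\ge\sum_{i\text{ active}}\Ex\bigl[-\ip{G}{\dot x_i}\ind_{A_{ij}}(G)\bigr],\label{eq:dPhi}
\end{align}
and all the integrands are nonnegative.

Suppose $V(x)>0$, and take a generic $\theta$. The agents of rank one for $\theta$ and for $-\theta$ lie in different clusters, so one of them, say $i$, is active. The set $A_{i1}$ is open and nonempty. Every $\nu\in E_i(x)$ satisfies $\ip{\cdot}{\nu}<0$ almost everywhere on it. By Lemma \ref{lem:active}, the term of $i$ in \eqref{eq:dPhi} with $j=1$ is positive. This proves the first claim.

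\emph{Step 2: the share of the active agents.} Suppose now that at least $k$ agents are active. We claim that
\begin{equation}
\label{eq:share}
\sum_{i\text{ active}}\Pb(G\in A_{ij})\ge j/2\qquad(1\le j\le k).
\end{equation}
If all agents are active, the sum is $j$. Otherwise let $v$ be the state of the inactive cluster. For generic $\theta$, let $s_+$ and $s_-$ count the agents whose projections are larger and smaller than $\ip{\theta}{v}$. These are exactly the active agents, so $s_++s_-\ge j$. The first $j$ ranks contain at least $\min\{j,s_+\}$ active agents for $\theta$, and at least $\min\{j,s_-\}$ for $-\theta$. These two numbers sum to at least $j$. Since $G$ and $-G$ have the same law, \eqref{eq:share} follows.

\emph{Step 3: the rate.} Let $\eps=0$, and put $\omega_j=\Ex h_j(x,G)/\Delta$. Then $\omega$ is the mean of $\omega_1,\dots,\omega_k$. The function
\[
h(\theta)=h_j(x,\theta)-\ip{\theta}{x_i}
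\]
is the $j$th largest of the numbers $\ip{\theta}{x_l-x_i}$, $l\in\N$. It is $\Delta$-Lipschitz because $V(x)\le\Delta$. It has Gaussian mean $\omega_j\Delta$, and it is nonpositive on $A_{ij}$.

For each active $i$ with $A_{ij}\ne\emptyset$, apply Lemma \ref{lem:gauss} to each vector $\nu$ in the convex combination of Lemma \ref{lem:active}. By \eqref{eq:dPhi}, the Cauchy--Schwarz inequality and \eqref{eq:share},
\begin{align}
-\frac{d}{dt}\Phi&\ge\alpha\sqrt{\pi/2}\;e^{(\omega_j-1)_+^2/4}\sum_{i\text{ active}}\Pb(G\in A_{ij})^2\nonumber\\
&\ge\alpha\sqrt{\pi/32}\;\frac{j^2}{N}\,e^{(\omega_j-1)_+^2/4}.\label{eq:eachj}
\end{align}
Taking $j=k$ gives $-\frac{d}{dt}\Phi\ge\alpha\sqrt{\pi/32}\,k^2/N$. Next take the geometric mean of \eqref{eq:eachj} over $j=1,\dots,k$. Since $(k!)^{1/k}\ge k/e$ and $s\mapsto(s-1)_+^2$ is convex,
\[
-\frac{d}{dt}\Phi\ge\alpha\sqrt{\pi/32}\;\frac{k^2}{N}\,e^{(\omega-1)_+^2/4-2}.
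\]
Dividing these two bounds by $k\Delta$ proves \eqref{eq:rate}.

\subsection{Proof of Theorem \ref{thm:main}}
\label{pf:main}

By Lemma \ref{lem:motion}(c) it suffices to prove the bounds for all $\eps$-motions. These are safe and have nonincreasing $V$, so we need only bound the first time at which $V=0$. We may assume $\Delta>0$.

\emph{Part (a), $d=1$.} Consider a regular time with $V>0$. The highest and lowest clusters are distinct, so one of them is active. By Lemma \ref{lem:active} it moves toward the other at speed $\alpha$. By (M2) the other does not move outward. Hence $\dot V\le-\alpha$, and $T\le\Delta/\alpha$.

\emph{Part (a), $d\ge2$.} For $\omega\ge0$ let
\[
\Psi(\omega)=\int_0^\omega\min\bigl\{1,e^{2-(s-1)_+^2/4}\bigr\}\,ds .
\]
Then
\begin{align*}
0\le\Psi&\le1+\sqrt8+\int_{\sqrt8}^\infty\frac{s}{\sqrt8}\,e^{2-s^2/4}\,ds\\
&=1+\sqrt8+2/\sqrt8<4.6 .
\end{align*}
Suppose at least $k$ agents were active throughout $[0,15N\Delta/(k\alpha)]$. By \eqref{eq:rate}, $\Psi(\omega(t))$ would decrease by at least $15\sqrt{\pi/32}>4.6$, which is impossible. Hence fewer than $k$ agents are active at some time $t_1\le15N\Delta/(k\alpha)$. Since $N>k$, there is an inactive cluster at that time. Call its state $v$. At most $k-1$ normal agents are away from $v$ at time $t_1$.

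We show that this remains true at every $t\ge t_1$. Choose $\theta$ that is not orthogonal to any nonzero vector of the form $x_i(t_1)-v$ or $x_i(t)-v$. At time $t_1$, let $s_+$ and $s_-$ count the agents whose projections are larger and smaller than $\ip{\theta}{v}$. Then $s_++s_-\le k-1$ and $h_{s_++1}(x(t_1),\theta)=\ip{\theta}{v}$. By (M2), at most $s_+$ agents have a larger projection than $v$ at time $t$. The same argument with $-\theta$ shows that at most $s_-$ have a smaller one. This proves the assertion.

For $t\ge t_1$, the cluster at $v$ is therefore nonempty and not $(df+k)$-reachable. So every agent $i$ with $x_i\ne v$ is active. For such an agent, $\Theta_i(x)$ contains all generic $\theta$ with $\ip{\theta}{x_i-v}>0$, because fewer than $k$ agents can then have a larger projection than $x_i$. These $\theta$ are dense in a half-space, so
\[
E_i(x)\subseteq\bigl\{(v-x_i)/\|v-x_i\|\bigr\}.
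\]
By Lemma \ref{lem:active}, $\|x_i-v\|$ decreases at rate $\alpha$ at almost every time at which it is positive. It is at most $\Delta$ at time $t_1$. Hence
\[
T\le t_1+\Delta/\alpha\le16N\Delta/(k\alpha).
\]

\emph{Part (b).} The set $P_i(x)$ is invariant under translations of $x$, and $P_i(cx)=cP_i(x)$ for $c>0$. Its elements have norm at most $V(x)$. Time shifts and translations therefore preserve $\eps$-motions, and there are two scaling rules.
\begin{itemize}
\item[(S1)] If $x$ is an $\eps$-motion, then $t\mapsto x(ct)/c$ is an $(\eps/c)$-motion. This holds because $\phi_{\eps/c}(z/c)=\phi_\eps(z)$.
\item[(S2)] If $x$ is a $1$-motion with $V(x(0))\le c\le1$, then $t\mapsto x(\sqrt c\,t)/c$ is a $1$-motion. This holds because $\phi_1(z/c)=\phi_1(z)/\sqrt c$ for $\|z\|\le c$.
\end{itemize}

We first show that, for $0<a<b$, there is a time $\tau(a,b)$ by which every $1$-motion with $V(x(0))\le b$ has $V\le a$. Otherwise, for each integer $l\ge1$ there is such a motion with $V>a$ on $[0,l]$. Since $0\le\Phi\le kb\,\Ex\|G\|$, there is a unit interval in $[0,l]$ on which $\Phi$ decreases by at most $kb\,\Ex\|G\|/l$. Shift this interval to $[0,1]$, and translate so that one agent starts at the origin. By the Arzel\`a--Ascoli theorem and Lemma \ref{lem:motion}(b), a subsequence converges to a $1$-motion that has $V\ge a$ and constant $\Phi$ on $[0,1]$. This contradicts Theorem \ref{thm:rate}.

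Finite settling time now follows by the usual homogeneity argument \cite{bhat2005}. By (S2), a $1$-motion with $V\le c\le1$ has $V\le c/2$ after a further time $\sqrt c\,\tau(1/2,1)$. Summing over $c=1,\frac12,\frac14,\dots$ shows that, for $b>1$, every $1$-motion with $V(x(0))\le b$ settles by time
\[
\bar\tau(b)=\tau(1,b)+\frac{\tau(1/2,1)}{1-2^{-1/2}} .
\]
By (S1), every $\eps$-motion with $V(x(0))\le b\eps$ settles by time $\eps\bar\tau(b)$.

Finally, fix $\eta\in(0,1)$. There is $b>1$ such that every $\eps$-motion with $0<\eps\le1/b$ and $V(x(0))\le1$ has $V(x(\kappa/\alpha))\le\eta$. If not, the same compactness argument would give a $0$-motion with $V(x(0))\le1$ and $V(x(\kappa/\alpha))\ge\eta$, contrary to part (a). By (S1), for any $\eps>0$ and $c\ge b\eps$, an $\eps$-motion with $V\le c$ has $V\le\eta c$ after a further time $\kappa c/\alpha$. Apply this with $c=\Delta,\eta\Delta,\eta^2\Delta,\dots$ for as long as $c\ge b\eps$. This takes time at most $\kappa\Delta/((1-\eta)\alpha)$, after which $V\le b\eps$. Part (b) follows with $c_\eta=\bar\tau(b)$.

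\subsection{Proof of Corollary \ref{cor:r}}
\label{pf:cor}

We have $f=\lfloor(r-1)/(d+1)\rfloor\ge F$ and $(d+1)f+1\le r$. So Assumption \ref{as:main} holds with $k=\lceil r/(d+1)\rceil-F$. Theorem \ref{thm:main}(a) gives the first bound, since $k<N\le n$. If $r\ge2(d+1)F$, then $k\ge r/(2(d+1))$, which gives the second.

\subsection{Proof of Theorem \ref{thm:memory}}
\label{pf:memory}

For a Lipschitz signal $y$ we have $(\Hc y)(0)=y(0)$ and $\frac{d}{dt}\Hc y=\dot y/\lambda$ almost everywhere. Normal states are $\alpha$-Lipschitz, so $\hat z_j^i=z_j$ for normal $j$. For misbehaving $j$, the times $t<\delta$ for which $y_j^i$ is $\alpha$-Lipschitz on $[0,t]$ form an interval starting at $0$. The signal $\hat z^i_j$ is continuous on this interval and constant afterwards. It is therefore measurable, whatever $y_j^i$ is.

The change of variable $\sigma=-\delta\log\lambda(t)$ maps $[0,\delta)$ onto $[0,\infty)$ and has $d\sigma/dt=1/\lambda$. Hence
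\[
\frac{dz_i}{d\sigma}=\dot x_i\in\Kr[u_i]\bigl(z_i,(\hat z_j^i)_{j\in\V_i}\bigr).
\]
As a function of $\sigma$, $z$ is thus a trajectory of Algorithm \ref{alg:static} from $x(0)$, with measurable adversarial signals. Conversely, such a trajectory $z$ exists by Lemma \ref{lem:motion}(a). Setting $x_i(t)=x_i(0)+\int_0^t\lambda(s)\dot z_i(s)\,ds$ gives $\Hc x_i=z_i$, and hence a trajectory of Algorithm \ref{alg:dynamic} on $[0,\delta)$.

By Theorem \ref{thm:main}, every such $z$ stays in $K(x(0))$ and reaches consensus at a finite value of $\sigma$. It is constant from then on, because its hulls are nested. The limits $z_i^*$ therefore exist and equal a common point $z^*\in K(x(0))$. Integration by parts gives
\[
x_i(t)=\Bigl(1-\frac t\delta\Bigr)z_i(t)+\frac1\delta\int_0^tz_i(s)\,ds .
\]
This is an average of points of $K(x(0))$. So $x_i(t)\in K(x(0))$ for $t<\delta$, and by continuity also for $t=\delta$.

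For $t\ge\delta$, the input $\phi_0(z^*-x_i)$ is continuous away from $x_i=z^*$. The only Krasovskii solution moves along the segment to $z^*$ at speed $\alpha$ and then stays there. This segment lies in $K(x(0))$ and has length at most $\Delta$. Hence the trajectory is safe, and $T\le\delta+\Delta/\alpha$.

\subsection{Proof of Theorem \ref{thm:lower}}
\label{pf:lower}

\emph{Part (a).} Start agent $1$ at distance $\Delta$ from the origin and all other agents at the origin. Take any trajectory with $\A=\emptyset$. Its restriction to the other agents is a trajectory for $\A=\{1\}$, in which agent $1$ sends the signal $x_1(t)$. Safety in this second scenario keeps the other agents at the origin. Agent $1$ needs time at least $\Delta/\alpha$ to reach them.

\emph{Part (b).} Let $m=\lfloor n/(2r-1)\rfloor$, so that $m\ge2$ and $m\ge n/(4r)$. Form disjoint groups $L_0,\dots,L_{m-1}$ of $2r-1$ agents each. Every agent of $L_c$ hears exactly $L_{c+1}$, with indices modulo $m$. Every leftover agent hears exactly $L_1$.

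Let $S$ be nonempty and not $r$-reachable. Each member of $S$ hears one group, and $S$ contains at least $r$ agents of that group. Following the cycle shows that $S$ contains at least $r$ agents of every group. Two such sets intersect, so the digraph is $r$-robust.

Let $Q$ rotate a fixed two-dimensional subspace by $2\pi/m$ and fix its orthogonal complement. For $\zeta$ in this plane, place $L_c$ at $Q^c\zeta$ and the leftover agents at $\zeta$. Let $b(\zeta)$ be the input of an agent of $L_0$. By symmetry, the agents of $L_c$ have input $Q^cb(\zeta)$, and the leftover agents have input $b(\zeta)$.

Every orthogonal map that fixes $Q\zeta-\zeta$ also fixes $b(\zeta)$. So $b(\zeta)$ is a multiple of $Q\zeta-\zeta$. It lies in the plane and satisfies
\begin{equation}
\label{eq:radial}
|\ip{b(\zeta)}{\zeta}|\le\alpha\|\zeta\|\sin(\pi/m).
\end{equation}
The same inequality then holds for every element of $\Kr[b](\zeta)$.

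Choose $\zeta(0)$ so that the initial diameter is $\Delta$. Then $\|\zeta(0)\|\ge\Delta/2$. By Proposition \ref{prop:incl}(a), the inclusion $\dot\zeta\in\Kr[b](\zeta)$ has a solution. Each agent's data depend continuously on $\zeta$, so this solution defines a Krasovskii solution of the network. By \eqref{eq:radial}, $\|\zeta\|$ decreases at rate at most $\alpha\pi/m$. Consensus requires $\zeta=0$, which takes time at least
\[
\frac{m\Delta}{2\pi\alpha}\ge\frac{n\Delta}{8\pi r\alpha}.
\]
The bound on the decrease of $\|\zeta\|$ also holds for synchronous sample-and-hold implementations, and it is preserved under locally uniform limits. In particular, the lower bound applies to symmetric instances of Algorithm \ref{alg:static} with $\eps=0$.

\emph{Part (c).} Put $r=(d+1)F$. Take disjoint groups $L_1,\dots,L_{2d}$ and a further set $\A$ of $F$ agents. For each $d$-element set $I\subseteq\{1,\dots,2d\}\setminus\{c\}$, the group $L_c$ contains $2r$ agents of \emph{type} $I$, and it has no other agents. An agent of type $I$ in $L_c$ hears the rest of $L_c$, all of $\A$, and exactly $F$ agents of $L_l$ for each $l\in I$. The agents of $\A$ hear everyone else.

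Suppose $S$ and $S'$ are disjoint, nonempty and not $r$-reachable. If one of them meets a group, it misses at most $r-1$ agents of that group. So no group meets both. If one of them meets $\A$, it misses at most $r-1$ agents in total and hence meets every group. The other set would then meet no group and so would meet $\A$, which is a contradiction. Thus both sets avoid $\A$, and one of them, say $S$, meets at most $d$ groups.

Let $L_c$ be a group that $S$ meets, and let $I$ index $d$ groups that $S$ avoids. Since $S$ misses at most $r-1$ agents of $L_c$, it contains one of type $I$. This agent hears $dF+F=r$ agents outside $S$, a contradiction. The digraph is therefore $r$-robust.

Place $L_c$ at $v_c=(c,c^2,\dots,c^d)$. Any $d+1$ of these points are affinely independent. Let the agents of $\A$ send $v_c$ to each agent of $L_c$. Fix an agent $i\in L_c$ of type $I$, and fix $l\in I$.

Agent $i$ has the same data in the following scenario. Its $F$ in-neighbors in $L_l$ are the only misbehaving agents, and they send $v_l$. Its other in-neighbors are located at the values they report, and all remaining agents are at $v_c$. Since the protocol is inward,
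\[
u_i\in\cone\{v_{l'}-v_c:l'\in I\setminus\{l\}\},
\]
where the cone of the empty set is $\{0\}$. This holds for every $l\in I$. The vectors $v_{l'}-v_c$, $l'\in I$, are linearly independent, so these cones meet only at $0$. Hence $u_i=0$.

\end{document}
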